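# An Uncertainty Principle for Learning Models of Instance-Independent Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

When do noisy labels determine their own noise model? Two standard answers are known anchor points and three noisy copies of one label. We show that these are the first two cases of a single theorem. Suppose that the noise transition matrix is invertible, that labels come in groups, and that the correct labelings of a group form an *unknown* set of Littlestone dimension at most $L$. Then the matrix is identifiable, up to renaming the classes, once every class can occur $2L+1$ times in a group. The number $2L$ is not enough. If every class fills sufficiently many positions with constant probability, the minimax error from $M$ groups of fixed size has order $M^{-1/(2L+2)}$.

For one stationary ergodic sequence of labels, we obtain a sharp threshold. A single estimator, given only the noisy labels, is consistent whenever the topological entropy of the correct labels, in bits, is below the frequency of the rarest class. At high noise, this covers sequences in which no correct label can be predicted from the other noisy labels appreciably better than by guessing. Finally, when the correct labeling is only known to lie in a given set of exponential size, we find the exact rate at which two transition matrices can become indistinguishable.

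## 1 Introduction

Methods that correct for label noise usually need the noise transition matrix $Q$, whose entry $Q_{zy}$ is the probability that the correct label $z$ is recorded as $y$. Most guarantees for estimating $Q$ are of two kinds. The first needs instances whose correct label can be recognized, such as anchor points (Liu & Tao, 2016; Patrini et al., 2017), or needs sufficiently scattered class posteriors (Li et al., 2021). The recent finite-sample bounds of de Juan et al. (2026) are of this kind: their bias depends on the purity of a selected region. The second kind needs three conditionally independent views of one correct label (Kruskal, 1977; Allman et al., 2009). Such views come from repeated labels or pure neighborhoods (Nötzel & Winter, 2017; Vandermeulen & Scott, 2019; Zhu et al., 2021; Liu et al., 2023), or from a Markov assumption (Gassiat et al., 2016).

Anonymous (n.d.) proposed that $Q$ can be learned without an accurate classifier, for information-theoretic reasons, and described this as an inverse of Shannon's coding theorem. Their guarantee is conditional on a "separable" statistic, whose existence they examine experimentally. Some condition is unavoidable, because any noisy labeling could also be a correct labeling with $Q=I$. The same ambiguity is the basic obstacle to denoising over an unknown channel (Gemelos et al., 2006). The coding analogy suggests a precise question: *how much redundancy must the correct labels have for the noise to be determined, if the form of the redundancy is unknown?*

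Our answer rests on an uncertainty principle: two different explanations of the same noisy labels cannot both be simple. The resulting thresholds do not depend on the noise level. They therefore remain in force above channel capacity, where the correct labels cannot be decoded.

The closest earlier result we know is due to Lovett & Zhang (2017), who recover sparse distributions on bit strings under unknown bit-flip probabilities. We treat all invertible multiclass channels and determine how much sparsity is needed. Our inequality is a relative of the support inequality of Donoho & Stark (1989). Its proof combines induction over coordinates, as in Meshulam (2006), with the online learning strategy of Littlestone (1988). Separating low-entropy signals from independent noise is a theme that goes back to Furstenberg (1967).

Our results, all for invertible $Q$, are the following.

- We prove that $2L+1$ occurrences of each class identify $Q$ for every unknown set of labelings of Littlestone dimension at most $L$, and that this number is optimal (Section 2).
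- We determine the minimax rate for groups of fixed size, provided that each class fills enough positions with constant probability. The result allows a fraction of exceptional groups (Section 3.1).
- We find the sharp topological entropy threshold for stationary ergodic labels, and show that estimating $Q$ does not require predicting labels (Sections 3.2 and 3.3).
- We prove a coding theorem for a single dataset with no local structure (Section 4). It gives an operational meaning to the dataset entropy of Anonymous (n.d.).

## 2 Proposed Framework

Throughout, $[k]=\{1,\dots,k\}$ with $k\ge2$, and logarithms have base 2. Every noise transition matrix is $k\times k$, row-stochastic and **invertible**. We write $Q_z$ for row $z$, and $\Lambda(Q)\ge1$ for the largest absolute value of an entry of $Q^{-1}$. The names of the correct classes cannot be recovered, so we measure error by
$$\operatorname{dist}(Q,Q')=\min_{\sigma}\max_z\|Q_z-Q'_{\sigma(z)}\|_1,$$
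where $\sigma$ ranges over permutations of $[k]$.

### 2.1 Complexity of groups of labels

A *group* is an ordered list of $n$ instances, chosen independently of the noise. It might be a neighborhood in feature space, a patch of pixels, or a stretch of a time series. Its correct labels form a *word* $Z\in[k]^n$ with law $\nu$. Given $Z$, the noisy labels $Y_i$ are independent, with laws $Q_{Z_i}$. We call $(\nu,Q)$ an *explanation* of the *noisy law* $P=\nu Q^{\otimes n}$.

For $A\subseteq[k]^n$, let $A_{i\to y}=\{a\in A:a_i=y\}$.

**Definition 2.1** (Littlestone, 1988; Daniely et al., 2015). The *Littlestone dimension* $L(A)$ is $-1$ if $A$ is empty, and is at least $0$ otherwise. For $r\ge0$, we have $L(A)\ge r+1$ if and only if there are a position $i$ and labels $y\ne y'$ with $L(A_{i\to y})\ge r$ and $L(A_{i\to y'})\ge r$. We write $L(\nu)=L(\operatorname{supp}\nu)$.

This dimension is the optimal number of mistakes in predicting a word of $A$ online. It is at most $\log|A|$, and it cannot increase when positions are deleted.

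We also need each class to occur often enough. For $J\subseteq[k]$, let $m_J(\nu)$ be the largest number of positions with labels in $J$ in any word of $\operatorname{supp}\nu$. The *occupancy* of $\nu$ is
$$\operatorname{occ}(\nu)=\min_{|J|\in\{1,2\}}\frac{m_J(\nu)}{|J|}.$$
By averaging, it is at least the smallest expected number of occurrences of a class.

### 2.2 Underlying intuition

Let $u_y$ be column $y$ of $Q^{-1}$, viewed as a function of a noisy label. This is the backward correction of Patrini et al. (2017), and it satisfies $\mathbb E[u_y(Y_i)\mid Z]=\mathbf 1[Z_i=y]$. A product of such functions has mean zero whenever it describes a pattern that never occurs.

A rival explanation has its own correction functions and its own impossible patterns. We build a *discriminator* between the two as a product with one factor per position, each factor taken from one explanation or the other. At each position, we keep the mean nonzero while forcing a mistake on the online learner of one explanation. Eventually the rival learner runs out of mistakes, so the rival explanation predicts mean zero.

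### 2.3 Discriminators and identifiability of $Q$

**Theorem 2.2 (uncertainty principle).** *Let $(\nu,Q)$ and $(\nu',Q')$ have noisy laws $P$ and $P'$. Let $\Lambda\ge\max\{\Lambda(Q),\Lambda(Q')\}$ and $\Delta_z=\min_j\|Q_z-Q'_j\|_1$. If $I\subseteq[n]$ satisfies $|I|>L(\nu)+L(\nu')$, then for every $a\in[k]^I$,*
$$\|P-P'\|_1\ \ge\ \nu(Z_I=a)\prod_{i\in I}\frac{\Delta_{a_i}}{2k^2\Lambda^2}.$$

**Theorem 2.3.** *If $(\nu,Q)$ and $(\nu',Q')$ have the same noisy law and $\operatorname{dist}(Q,Q')>0$, then*
$$\max\{L(\nu),L(\nu')\}\ \ge\ \max\{\operatorname{occ}(\nu),\operatorname{occ}(\nu')\}.$$

**Corollary 2.4.** *Two explanations $(\nu,Q)$ and $(\nu',Q')$ of the same noisy law agree up to renaming the classes in each of the following cases.*

*(i) Both supports have Littlestone dimension at most $L$, and each class occurs at least $2L+1$ times in some word of $\operatorname{supp}\nu$.*

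*(ii) We have $k=2$, both supports have VC dimension at most $d$, where $1\le d\le n/5$, and each class occurs more than $d$ times in some word of $\operatorname{supp}\nu$.*

The two supports may differ, and neither needs to be known. For $L=0$, part (i) says that one known anchor point per class suffices. The constant words have $L=1$ for every $k$, which gives the three-label theorem. For larger $L$, the labels in a group need not agree or satisfy any conditional independence.

**Proposition 2.5.** *Let $L\ge1$, and let $Q$ have positive entries. There are explanations $(\nu,Q)$ and $(\nu',Q')$ with the same noisy law and $\operatorname{dist}(Q,Q')>0$, whose supports both equal*
$$\{(z_1,z_1,z_2,z_2,\dots,z_L,z_L):z\in[k]^L\}.$$

This set has Littlestone dimension $L$, and each class occurs $2L$ times in one of its words. Hence part (i) is sharp. Any binary hypothesis class of VC dimension $d$ realizes this set with $L=d$, by listing a shattered set twice. So part (ii) is optimal up to a constant factor.

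**Example 2.6 (dual codes).** Label the classes $0$ and $1$, and let $C\subseteq\mathbb F_2^n$ be any linear code. Take $\nu(x)\propto3^{-|x|}$ on $C$ and $\nu'(y)\propto2^{-|y|}$ on $C^\perp$, where $|\cdot|$ is Hamming weight. Let
$$Q=\begin{pmatrix}.55&.45\\.15&.85\end{pmatrix},\qquad Q'=\begin{pmatrix}.45&.55\\.75&.25\end{pmatrix}.$$
Then $Q=TQ'$ with $T_{xy}=\frac23\,3^x2^{-y}(-1)^{xy}$. The rows of $T$ sum to one, and
$$(\nu T^{\otimes n})(y)\propto2^{-|y|}\sum_{x\in C}(-1)^{x\cdot y}.$$
Thus $\nu T^{\otimes n}=\nu'$, which is a form of the identity of MacWilliams (1963). The two noisy laws are equal, and $L(\nu)+L(\nu')=n$. So the strict inequality on $|I|$ in Theorem 2.2 is needed for every way of dividing the dimension between the two explanations.

## 3 Realization of the Framework as Estimators

### 3.1 Estimation from many groups

Fix $k$, $L$, $m\ge2L+1$, $n\ge km$, $0<\beta\le\frac12$ and $\Lambda>1$. Let $\mathcal P$ be the set of explanations $(\nu,Q)$ such that:

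- $L(\nu)\le L$ and $\Lambda(Q)\le\Lambda$;
- for each class $z$, there are $m$ positions that all carry $z$ with probability at least $\beta$.

We observe $M$ independent groups through $Q$. Their correct words have a law within $\ell_1$ distance $\varepsilon\in[0,1]$ of $\nu$, for some $(\nu,Q)\in\mathcal P$. Let $\mathcal R$ be the minimax value of $\mathbb E\operatorname{dist}(\hat Q,Q)$.

**Theorem 3.1.** *Put $\eta=\varepsilon+M^{-1/2}$. There are constants $c,C>0$, depending only on the fixed parameters, such that*
$$c\,\eta^{1/(L+1)}\le\mathcal R\le C\,\eta^{1/(2L+1)}.$$
*If $m$ is large enough that $\binom m{L+1}>4^{L+1}(km)^L$, then $\mathcal R\le C\,\eta^{1/(L+1)}$.*

The upper bounds are attained by the member of $\mathcal P$ whose noisy law is closest to the empirical law. They do not use the condition $n\ge km$. The slowing of the rate with $L$ resembles the behavior of overfitted finite mixtures (Heinrich & Kahn, 2018).

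### 3.2 Estimation from one sequence

Now let the correct labels form a stationary process $Z=(Z_i)_{i\in\mathbb Z}$. Let $A_n$ be the support of $(Z_1,\dots,Z_n)$. The *topological entropy* and the *smallest class frequency* are
$$h(Z)=\lim_n\tfrac1n\log|A_n|=\inf_n\tfrac1n\log|A_n|,\qquad \zeta(Z)=\min_z\Pr(Z_1=z).$$

Let $\Theta_n$ be the set of explanations $(\lambda,Q')$ on $n$ positions such that $\Lambda(Q')\le n$ and every class has expected count at least $\log|\operatorname{supp}\lambda|+1$ under $\lambda$.

> **Algorithm 1.** Estimating $Q$ from noisy labels alone
>
> **Require:** $Y_1,\dots,Y_N$.
>
> 1. Set $w=\lceil\log\log N\rceil$ and $\tau=N^{-1/4}$.
> 2. For each $\ell\le w$, compute the empirical law $\hat P_\ell$ of the windows of length $\ell$.
> 3. Say that $(\lambda,Q')\in\Theta_n$ *passes* if $\|\hat P_n-\lambda Q'^{\otimes n}\|_1\le\tau$ and, for every $\ell\le w$, some probability law $\lambda_\ell$ satisfies $\|\hat P_\ell-\lambda_\ell Q'^{\otimes\ell}\|_1\le\tau$.
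> 4. **Return** the matrix $\hat Q_N$ of a passing pair with the smallest $n\le w$. If there is none, return the identity.

**Theorem 3.2 (sharp threshold).**

*(i) Suppose stationary processes $Z$ and $Z'$ produce the same noisy process through $Q$ and $Q'$, with $\operatorname{dist}(Q,Q')>0$. Then*
$$\max\{h(Z),h(Z')\}\ge\max\{\zeta(Z),\zeta(Z')\}.$$

*(ii) If $Z$ is stationary and ergodic with $h(Z)<\zeta(Z)$, then almost surely $\operatorname{dist}(\hat Q_N,Q)=O(N^{-c})$. The exponent $c>0$ depends on $Q$ and the law of $Z$.*

*(iii) Let $0<\zeta<1/k$ and $R>\zeta$. For every $Q$, there are a matrix $Q'$ with $\operatorname{dist}(Q,Q')>0$ and two stationary ergodic processes that produce the same noisy process through $Q$ and $Q'$. Both have topological entropy at most $R$ and all class frequencies at least $\zeta$. Their Shannon entropy rates can be made arbitrarily small.*

Informally, the threshold is one bit of freedom for each instance of the rarest class. For balanced binary labels, any unknown constraint that leaves less than half a bit per label determines the channel. Part (iii) also shows that no positive threshold of this kind holds for Shannon entropy.

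### 3.3 Estimation without prediction

For a class distribution $\pi$, put
$$H(\pi,Q)=\sum_z\pi_zH(Q_z),\qquad I(\pi,Q)=H(\pi Q)-H(\pi,Q).$$
The first quantity is the dataset entropy of Anonymous (n.d.). The second is the mutual information between a correct label and its noisy version.

**Proposition 3.3.** *Suppose $I(\pi,Q)<\min_z\pi_z$, and let $\varepsilon>0$. There is a stationary ergodic process $Z$ with $h(Z)<\zeta(Z)$ such that the joint law of $Z_0$ and $(Y_i)_{i\ne0}$ is within total variation $\varepsilon$ of a product law with first marginal $\pi$.*

For this process, Algorithm 1 recovers $Q$. Yet a predictor that knows $Q$, the law of $Z$ and every other noisy label guesses $Z_0$ with accuracy at most $\max_z\pi_z+\varepsilon$. The hypothesis holds for two balanced classes with symmetric noise rate in $[0.12,0.5)$. It also holds for ten balanced classes with 80% symmetric noise, where $I\approx0.064$.

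## 4 A Coding Theorem for One Unstructured Dataset

The estimators above see many small groups. Suppose instead that the whole dataset is one group, whose correct labeling lies in a known set of size at most $2^{NR}$. This problem has a different threshold.

Fix $Q$ and $Q'$. Let $K$ be the intersection of the convex hulls of their rows, and fix a noisy label distribution $p\in K$. Put $\pi=pQ^{-1}$ and $\pi'=pQ'^{-1}$.

A *problem of rate $R$* is a sequence of nonempty sets $\mathcal F_N,\mathcal F'_N\subseteq[k]^N$ of size at most $2^{NR}$. The class frequencies of their words must converge uniformly to $\pi$ and $\pi'$, respectively. A test knows both sets. It must decide whether it sees a word of $\mathcal F_N$ through $Q$, or a word of $\mathcal F'_N$ through $Q'$. Its *risk* is the sum of its two worst-case error probabilities.

Let $\underline H(p)$ be the minimum of $\mathbb E\,H(U)$ over random vectors $U\in K$ with mean $p$. Since $H$ is concave, this is a linear program over the vertices of $K$. Define
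$$R^*=\underline H(p)-\min\{H(\pi,Q),\,H(\pi',Q')\}.$$

**Theorem 4.1.** *If $R<R^*$, every problem of rate $R$ has tests whose risk tends to $0$. If $R>R^*$, there is a problem of rate $R$ whose optimal risk tends to $1$.*

For two symmetric noise rates below $1-1/k$, one convex hull contains the other. Then $R^*=|H(\pi,Q)-H(\pi',Q')|$, the difference of the two dataset entropies. This vanishes as the noise rates approach each other. A positive rate bound on the whole dataset therefore cannot give uniform consistency, and the convergence in Theorem 3.2 must depend on the process.

## 5 Concluding Remarks

Redundancy in the correct labels can determine an invertible noise model even when the redundancy is unknown and nearly useless for prediction. The worst-case requirements are $2L+1$ occurrences of each class for groups, and topological entropy below the smallest class frequency for sequences.

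These results are information-theoretic. Our constants can be exponential in the group size, and we make no claim of computational efficiency. We leave open the exact constant for VC dimension, the minimax exponent when $m=2L+1$, and the threshold for singular matrices with distinct rows.

## References

E. Allman, C. Matias, and J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 2009.

Anonymous. An information-theoretic framework for learning models of instance-independent label noise. Manuscript under double-blind review, n.d.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

A. Daniely, S. Sabato, S. Ben-David, and S. Shalev-Shwartz. Multiclass learnability and the ERM principle. *JMLR*, 2015.

X. de Juan, S. Mazuelas, Y. Zhu, and C. Scott. Estimation of the label-noise transition matrix with performance guarantees via selective classification. arXiv:2609.39829, 2026.

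D. Donoho and P. Stark. Uncertainty principles and signal recovery. *SIAM Journal on Applied Mathematics*, 1989.

H. Furstenberg. Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation. *Mathematical Systems Theory*, 1967.

E. Gassiat, A. Cleynen, and S. Robin. Inference in finite state space non parametric hidden Markov models and applications. *Statistics and Computing*, 2016.

G. Gemelos, S. Sigurjónsson, and T. Weissman. Universal minimax discrete denoising under channel uncertainty. *IEEE Transactions on Information Theory*, 2006.

T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Transactions on Information Theory*, 1993.

P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, 2018.

Yu. Kabanov, R. Liptser, and A. Shiryaev. On the question of absolute continuity and singularity of probability measures. *Matematicheskii Sbornik*, 1977.

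J. Kruskal. Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications*, 1977.

X. Li, T. Liu, B. Han, G. Niu, and M. Sugiyama. Provably end-to-end label-noise learning without anchor points. In *ICML*, 2021.

N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 1988.

T. Liu and D. Tao. Classification with noisy labels by importance reweighting. *IEEE TPAMI*, 2016.

Y. Liu, H. Cheng, and K. Zhang. Identifiability of label noise transition matrix. In *ICML*, 2023.

S. Lovett and J. Zhang. Noisy population recovery from unknown noise. In *COLT*, 2017.

F. J. MacWilliams. A theorem on the distribution of weights in a systematic code. *Bell System Technical Journal*, 1963.

R. Meshulam. An uncertainty inequality for finite abelian groups. *European Journal of Combinatorics*, 2006.

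J. Nötzel and A. Winter. Information theoretic principles of universal discrete denoising. arXiv:1705.08394, 2017.

G. Patrini, A. Rozza, A. Menon, R. Nock, and L. Qu. Making deep neural networks robust to label noise: a loss correction approach. In *CVPR*, 2017.

R. Vandermeulen and C. Scott. An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 2019.

A. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 1975.

Z. Zhu, Y. Song, and Y. Liu. Clusterability as an alternative to anchor points when learning with noisy labels. In *ICML*, 2021.

## Appendix

The proofs are arranged in three parts.

- Section A proves the identifiability results.
- Section B analyzes the estimators.
- Section C proves the coding theorem.

Besides textbook facts, we use two published results.

**Soft covering** (Wyner, 1975; Han & Verdú, 1993). If $R>I(\pi,Q)$, there are laws $\lambda_\ell$, each supported on at most $2^{\ell R}$ words of length $\ell$, such that $\|\lambda_\ell Q^{\otimes\ell}-(\pi Q)^{\otimes\ell}\|_1\to0$.

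**Łojasiewicz inequality** (Bochnak et al., 1998, Section 2.6). Let $f$ and $g$ be continuous semialgebraic functions on a compact semialgebraic set. If $g$ vanishes wherever $f$ does, then $|g|^s\le C|f|$ for some $s,C>0$.

## A Proofs of Identifiability

Write $A=\operatorname{supp}\nu$, $B=\operatorname{supp}\nu'$ and $T=QQ'^{-1}$. The rows of $T$ sum to one. Since $Q$ is stochastic, $|T_{zj}|\le\Lambda(Q')$. Let $u_y$ and $v_j$ be the columns of $Q^{-1}$ and $Q'^{-1}$. From $Q'^{-1}=Q^{-1}T$ we get
$$T_{zj}u_z=v_j-\sum_{y\ne z}T_{yj}u_y.\tag{1}$$
For any $j_0$, we have $Q_z-Q'_{j_0}=\sum_{j\ne j_0}T_{zj}(Q'_j-Q'_{j_0})$. Hence
$$\max_{j\ne j_0}|T_{zj}|\ \ge\ \frac{\|Q_z-Q'_{j_0}\|_1}{2k}\ \ge\ \frac{\Delta_z}{2k}.\tag{2}$$

### A.1 Proof of Theorem 2.2

We may assume that the claimed lower bound is positive. Call a label $y$ *safe* for a set $S$ at position $i$ if $S\neq\emptyset$ and $L(S_{i\to y})=L(S)$. By Definition 2.1, at most one label is safe. Restricting a nonempty set to an unsafe label lowers its dimension.

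Start with
$$\Phi=\prod_{i\in I}u_{a_i}(Y_i),\qquad A^*=A,\qquad B^*=B,$$
so that $\mathbb E_P\Phi=\nu(Z_I=a)$. Visit each $i\in I$ once, and write $z=a_i$.

*Case 1: $z$ is not safe for $A^*$ at $i$.* Keep the factor $u_z(Y_i)$, and replace $A^*$ by $A^*_{i\to z}$.

*Case 2: $z$ is safe for $A^*$ at $i$.* Then every $y\ne z$ is unsafe for $A^*$. By (2), there is a label $j$, unsafe for $B^*$ at $i$, with $|T_{zj}|\ge\Delta_z/(2k)$.

The mean $\mathbb E_P\Phi$ is linear in the $i$-th factor. The right side of (1) has $k$ terms, with coefficients at most $\Lambda$ in absolute value. So we can replace $u_z$ by $v_j$, or by some $u_y$ with $y\ne z$, and retain at least the fraction
$$\frac{|T_{zj}|}{k\Lambda}\ge\frac{\Delta_z}{2k^2\Lambda}$$
of $|\mathbb E_P\Phi|$. If the new factor is $v_j$, replace $B^*$ by $B^*_{i\to j}$. If it is $u_y$, replace $A^*$ by $A^*_{i\to y}$.

After all visits,
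$$|\mathbb E_P\Phi|\ge\nu(Z_I=a)\prod_{i\in I}\frac{\Delta_{a_i}}{2k^2\Lambda}>0.\tag{3}$$
Under the first explanation, $\mathbb E[\Phi\mid Z]$ is a product that contains $\mathbf 1[Z_i=y]$ for every factor $u_y(Y_i)$. It therefore vanishes unless $Z\in A^*$. By (3), $A^*$ is nonempty. Each $u$-factor lowered its dimension, so there are at most $L(A)$ such factors.

There are thus more than $L(B)$ factors of type $v$. Each restricted $B^*$ to an unsafe label, so $B^*$ is empty. Under the second explanation, the conditional mean of $\Phi$ vanishes outside $B^*$. Hence $\mathbb E_{P'}\Phi=0$. Since $|\Phi|\le\Lambda^{|I|}$, the theorem follows from (3). $\square$

### A.2 Proof of Theorem 2.3

Equality of the noisy laws means that $\nu'=\nu T^{\otimes n}$. The same identity holds for the marginals $\nu_I$ and $\nu'_I$ on any set $I$ of positions. Let $J=\{z:\Delta_z>0\}$. Rows of an invertible matrix are distinct, so $\operatorname{dist}(Q,Q')>0$ implies $J\ne\emptyset$.

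**Lemma A.1.** *Suppose $J=\{z\}$, and let $I\ne\emptyset$ be a set of positions on which some word of $A$ is constantly $z$. Then for some $j\neq z$, the restriction of $A$ or of $B$ to $I$ contains $\{z,j\}^I$.*

*Proof.* Rename the classes of the second explanation so that $Q'_y=Q_y$ for all $y\ne z$. Then $T$ agrees with the identity outside row $z$. Invertibility gives $T_{zz}\ne0$. Since $T\ne I$ and its rows sum to one, $T_{zj}\ne0$ for some $j\ne z$.

For $i\in I$ we have $\nu'(Z_i=z)=T_{zz}\,\nu(Z_i=z)$, so $T_{zz}>0$. Consequently the constant word $z^I$ has positive mass under both $\nu_I$ and $\nu'_I$.

Suppose $T_{zj}>0$. Then columns $z$ and $j$ of $T$ are nonnegative. For $b\in\{z,j\}^I$, every term of
$$\nu'_I(b)=\sum_a\nu_I(a)\prod_{i\in I}T_{a_ib_i}$$
is nonnegative, and the term $a=z^I$ is positive. So $b$ is the restriction of a word of $B$.

If $T_{zj}<0$, exchange the two explanations. The matrix $T^{-1}$ has the same form as $T$, with positive entries $1/T_{zz}$ and $-T_{zj}/T_{zz}$ in these two places. The same argument then applies. $\square$

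If $J=\{z\}$, the lemma gives $\max\{L(A),L(B)\}\ge m_{\{z\}}(\nu)$.

Otherwise, choose distinct $z,z'\in J$ and a word attaining $m_{\{z,z'\}}(\nu)$. Apply Theorem 2.2 to the positions where this word equals $z$ or $z'$. Since $P=P'$, we must have $L(A)+L(B)\ge m_{\{z,z'\}}(\nu)$.

In both cases $\max\{L(A),L(B)\}\ge\operatorname{occ}(\nu)$. The bound for $\nu'$ follows by symmetry. $\square$

### A.3 Proof of Corollary 2.4

It suffices to show that $\operatorname{dist}(Q,Q')=0$, because $P$ and $Q$ determine $\nu$. In case (i), $\operatorname{occ}(\nu)\ge L+\frac12$, so Theorem 2.3 applies.

In case (ii), Lemma A.1 excludes $|J|=1$. Suppose $|J|=2$. Then neither row of $T$ is a unit vector, so $T$ has no zero entries.

Starting from $A$, repeatedly choose a position on which the remaining words disagree, and keep a label carried by at most half of them. This isolates a word $a\in A$ using a set $S$ of at most $\log|A|$ positions. For every pattern $b$ on the other positions,
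$$\mathbb E_P\Big[\prod_{i\in S}u_{a_i}(Y_i)\prod_{i\notin S}v_{b_i}(Y_i)\Big]=\nu(a)\prod_{i\notin S}T_{a_ib_i}\ne0.$$
Under $P'=P$, this mean would vanish if no word of $B$ extended $b$. So $B$ shatters the complement of $S$, and $n\le d+\log|A|$.

Sauer's lemma gives $\log|A|\le nH(\frac15,\frac45)<0.73n$. Together with $d\le0.2n$, this is a contradiction. $\square$

### A.4 Proof of Proposition 2.5

Let $W=Q/\sqrt k$. Two noisy copies of a uniform label have joint law $W^\top W$. Choose an orthogonal matrix $O\ne I$ close to $I$, and put
$$s=OW\mathbf 1,\qquad \pi'_z=s_z^2,\qquad Q'=\operatorname{diag}(s)^{-1}OW.$$
Then $s$ is a positive unit vector, so $\pi'$ is a positive probability vector. The matrix $Q'$ is stochastic and invertible, and
$$Q'^\top\operatorname{diag}(\pi')Q'=W^\top W.$$
If $Q'=Q$, then $O$ would be positive, diagonal and orthogonal, hence equal to $I$. So $Q'$ is close to $Q$ but different from it, which gives $\operatorname{dist}(Q,Q')>0$. Now take $L$ independent pairs under each explanation. $\square$

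## B Proofs for the Estimators

Let $T_t$ be the stochastic matrix that changes label $1$ to label $2$ with probability $t\in(0,1)$ and makes no other change.

### B.1 Proof of Theorem 3.1

Constants in this subsection depend only on the fixed parameters.

**Lemma B.1.** *Any two members of $\mathcal P$ satisfy $\|P-P'\|_1\ge c\operatorname{dist}(Q,Q')^{2L+1}$.*

*Proof.* Let $\Delta=\max_z\Delta_z$. Apply Theorem 2.2 to $2L+1$ of the positions associated with a maximizing class. This gives
$$\|P-P'\|_1\ge\beta\Big(\frac{\Delta}{2k^2\Lambda^2}\Big)^{2L+1}.$$
For $y\ne z$ we have $1=\langle Q_z-Q_y,u_z\rangle\le\Lambda\|Q_z-Q_y\|_1$. So if $\Delta<1/(2\Lambda)$, distinct rows of $Q$ have distinct nearest rows in $Q'$, and $\operatorname{dist}(Q,Q')=\Delta$. Otherwise $\operatorname{dist}(Q,Q')\le2\le4\Lambda\Delta$. $\square$

The better exponent uses the nonnegativity of both clean laws.

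**Lemma B.2.** *If $\binom m{L+1}>4^{L+1}(km)^L$, any two members of $\mathcal P$ satisfy $\|P-P'\|_1\ge c\operatorname{dist}(Q,Q')^{L+1}$.*

*Proof.* By Lemma B.1, we may assume that the distance is positive and below a small constant. Rename classes so that the identity permutation attains it.

Let $\delta=\max_{z\ne j}|T_{zj}|$. By (2) and the identity $T-I=(Q-Q')Q'^{-1}$,
$$\operatorname{dist}(Q,Q')/(2k)\le\delta\le\Lambda\operatorname{dist}(Q,Q').$$
Also $T^{-1}-I=-(T-I)+O(\delta^2)$. After possibly exchanging the explanations and renaming classes in both, we may therefore assume that $T_{12}\ge\delta/2$ and that all off-diagonal entries of $T$ are at most $2\delta$ in absolute value.

We now add a little noise to both explanations. Let $G$ be the stochastic matrix with $G_{12}=0$ and all other off-diagonal entries equal to $3\delta$. Put $F=TG$. Off the diagonal, $F_{zj}=T_{zj}+G_{zj}+O(\delta^2)$. So $F$ is stochastic, with $F_{12}\ge\delta/3$ and $F_{11}\ge\frac12$.

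Let $I$ consist of $m$ positions that all carry label $1$ with $\nu$-probability at least $\beta$. Then
$$\nu_IF^{\otimes m}-\nu'_IG^{\otimes m}=(P_I-P'_I)(Q'^{-1}G)^{\otimes m},\tag{4}$$
and each entry of the right side is $O(\|P-P'\|_1)$.

Let $B_I=\operatorname{supp}\nu'_I$. A word of $B_I$ is determined by the positions and labels of the at most $L$ mistakes that an optimal online learner makes on it. Hence $|B_I|\le(km)^L$.

For $b\in B_I$, let $D(b)=\{i:b_i\ne1\}$. A set $D(b)$ of size at most $2L+2$ has at most $4^{L+1}$ subsets. By the hypothesis on $m$, some $S\subseteq I$ of size $L+1$ lies in none of these small sets. Let $x$ be the word equal to $2$ on $S$ and to $1$ elsewhere. Since $F$ is nonnegative,
$$(\nu_IF^{\otimes m})(x)\ge\beta\,2^{-m}(\delta/3)^{L+1}.$$

Now consider $b\in B_I$. If $S\not\subseteq D(b)$, then $G^{\otimes m}$ cannot turn $b$ into $x$, because $G_{12}=0$. If $S\subseteq D(b)$, then $|D(b)\setminus S|\ge L+2$, and all these labels must change to $1$. Therefore
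$$(\nu'_IG^{\otimes m})(x)\le(3\delta)^{L+2}.$$
For small $\delta$, the entry of (4) at $x$ is at least $c\delta^{L+1}$. $\square$

*Upper bounds.* The set $\mathcal P$ is compact, so some member has a noisy law $\tilde P$ closest to the empirical law $\hat P$. With $P=\nu Q^{\otimes n}$,
$$\mathbb E\|\tilde P-P\|_1\le2\,\mathbb E\|\hat P-P\|_1\le2\varepsilon+2\sqrt{k^n/M}.$$
Apply the two lemmas and Jensen's inequality.

*Lower bound.* Choose $Q$ near the identity, with positive entries and $\Lambda(Q)<\Lambda$. Choose a word $s$ containing every class at least $m$ times, and let $\nu_0$ be the point mass at $s$. Put $\lambda_t=\nu_0T_t^{\otimes n}$. Let $\nu_t$ be $\lambda_t$ conditioned on at most $L$ labels having changed.

Predicting $s$ makes at most $L$ mistakes on $\operatorname{supp}\nu_t$, so $L(\nu_t)\le L$. For small $t$, both $(\nu_0,T_tQ)$ and $(\nu_t,Q)$ lie in $\mathcal P$, and
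$$\operatorname{dist}(T_tQ,Q)=t\|Q_1-Q_2\|_1,\qquad\|\lambda_t-\nu_t\|_1\le2(nt)^{L+1}.$$
Take $t=c_0\eta^{1/(L+1)}$ with $c_0$ small.

If $\varepsilon\ge M^{-1/2}$, then $\lambda_t$ is a permitted clean law for $(\nu_t,Q)$. It produces exactly the noisy law of $(\nu_0,T_tQ)$.

If $\varepsilon<M^{-1/2}$, compare the two explanations directly. Every noisy word has probability at least $(\min_{z,y}Q_{zy})^n$. So the $\chi^2$ divergence between the two noisy laws is $O(t^{2L+2})=O(c_0^{2L+2}/M)$. For small $c_0$, the two laws of the whole sample are within total variation $\frac12$.

In either case, Le Cam's two-point bound gives $\mathcal R\ge ct$. $\square$

### B.2 Proof of Theorem 3.2

*(i)* A window of length $n$ has occupancy at least $n\zeta(Z)$ and Littlestone dimension at most $\log|A_n|$. The same holds for $Z'$. Apply Theorem 2.3, divide by $n$, and let $n\to\infty$.

*(ii)* Let $\nu_\ell$ be the law of a clean window of length $\ell$, let $\hat\nu_\ell$ be its empirical version, and put $P_\ell=\nu_\ell Q^{\otimes\ell}$. Almost surely, $\operatorname{supp}\hat\nu_\ell\subseteq A_\ell$ and, by the ergodic theorem, $\hat\nu_\ell\to\nu_\ell$ for every $\ell$.

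Given $Z$, the law $\hat P_\ell$ has mean $\hat\nu_\ell Q^{\otimes\ell}$. For $\ell\le w$, changing one noisy label changes each entry of $\hat P_\ell$ by at most $w/(N-w)$. By McDiarmid's inequality, an entry deviates by more than $\tau k^{-w}$ with probability at most $\exp(-N^{1/2-o(1)})$. A union bound and the Borel–Cantelli lemma show that almost surely, for all large $N$,
$$\|\hat P_\ell-\hat\nu_\ell Q^{\otimes\ell}\|_1\le\tau\qquad\text{for all }\ell\le w.\tag{5}$$
Fix an outcome with all these properties.

Since $h(Z)<\zeta(Z)$, there is $n_0\ge\Lambda(Q)$ with $n_0\zeta(Z)\ge\log|A_{n_0}|+2$. For large $N$, the pair $(\hat\nu_{n_0},Q)$ lies in $\Theta_{n_0}$, and it passes by (5). So the algorithm eventually selects only lengths $n\le n_0$.

Consider a length $n$ that is selected infinitely often. The set $\Theta_n$ is compact, because support size cannot increase in a limit. Let $(\lambda,Q')\in\Theta_n$ be any limit point of the pairs selected at this length.

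By step 3 of the algorithm, $P_\ell(Q'^{-1})^{\otimes\ell}$ is a probability law for every $\ell$, and it equals $\lambda$ when $\ell=n$. These laws are consistent and shift-invariant, because the rows of $Q'^{-1}$ sum to one. They define a stationary process $Z'$ that produces the observed noisy process through $Q'$. Moreover,
$$h(Z')\le\tfrac1n\log|\operatorname{supp}\lambda|<\zeta(Z').$$
Part (i) now forces $\operatorname{dist}(Q,Q')=0$. This proves consistency. It also shows that $(\nu_n,Q)\in\Theta_n$, since $\Theta_n$ is invariant under renaming classes.

For the rate, define $\Theta_n^+$ like $\Theta_n$, but with $+\frac12$ in place of $+1$. This set is compact and semialgebraic, and it contains $(\hat\nu_n,Q)$ for large $N$. Each of its members has occupancy larger than its Littlestone dimension. By Theorem 2.3, two members with equal noisy laws have matrices at distance zero.

The Łojasiewicz inequality on $\Theta_n^+\times\Theta_n^+$ therefore gives $\operatorname{dist}(Q,Q')^s\le C\|P-P'\|_1$. By (5), the selected pair and $(\hat\nu_n,Q)$ have noisy laws within $2\tau$ of each other. So $\operatorname{dist}(\hat Q_N,Q)=O(N^{-1/(4s)})$. Take the largest $s$ over $n\le n_0$.

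*(iii)* Choose a rational $\rho$ with $\zeta<\rho<\min\{R,1/k\}$. Take a periodic sequence in which class $1$ has frequency $\rho$ and the other classes share the remainder equally. Let $Z'$ be this sequence with a uniformly random phase.

Obtain $Z$ by applying $T_t$ independently at each position, where $(1-t)\rho\ge\zeta$. Both processes are stationary and ergodic, and all their class frequencies are at least $\zeta$. Their topological entropies are $h(Z')=0$ and $h(Z)=\rho$.

Sending $Z$ through $Q$ gives the same noisy process as sending $Z'$ through $Q'=T_tQ$. By linear independence, $(1-t)Q_1+tQ_2$ is not a row of $Q$, so $\operatorname{dist}(Q,Q')>0$. Both Shannon entropy rates are at most $\rho H(t,1-t)$, which tends to zero with $t$. $\square$

### B.3 Proof of Proposition 3.3

Choose $R$ with $I(\pi,Q)<R<\min_z\pi_z$, and take $\lambda_\ell$ from the soft covering lemma. Concatenate independent words with law $\lambda_\ell$, and shift by a uniformly random phase. The resulting process is stationary and ergodic. It has at most $\ell\,2^{R(n+2\ell)}$ windows of length $n$, so $h(Z)\le R$.

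Within one block, apply $Q^{-1}$ to coordinate $i$ of the noisy law. The result is the joint law of $Z_i$ and the other noisy labels of the block. This operation increases $\ell_1$ distances by a factor of at most $k\Lambda(Q)$. So this joint law is within $o(1)$ of $\pi\otimes(\pi Q)^{\otimes(\ell-1)}$ as $\ell\to\infty$, uniformly in $i$.

In particular, $\zeta(Z)>R$ for large $\ell$. Given the phase, all other blocks are independent of the block containing position $0$. Averaging over the phase proves the claim. $\square$

## C Proof of Theorem 4.1

### C.1 Rates below $R^*$

By symmetry, assume $H(\pi,Q)\le H(\pi',Q')$. Then $R+H(\pi,Q)<\underline H(p)$.

Take arbitrary priors $\nu$ and $\nu'$ on $\mathcal F_N$ and $\mathcal F'_N$, with noisy laws $P$ and $P'$. By the minimax theorem, it suffices to show that their total variation distance tends to one for every sequence of priors. We compare one-step forecasts, as in the singularity criterion of Kabanov et al. (1977).

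Draw $(Z,Y)$ from the first explanation, and put
$$p_i=P(Y_i=\cdot\mid Y_{<i}),\qquad p'_i=P'(Y_i=\cdot\mid Y_{<i}).$$
If the past has $P'$-probability zero, set $p'_i=p$. The vectors $p_i$ and $p'_i$ lie in the convex hulls of the rows of $Q$ and $Q'$, respectively.

The martingale differences $\mathbf 1[Y_i=y]-p_i(y)$ and $-\log p_i(Y_i)-H(p_i)$ have variances bounded in terms of $k$. The frequencies of the noisy labels converge in probability to $p$. Hence
$$\frac1N\sum_ip_i=p+o_P(1),\qquad\frac1N\sum_iH(p_i)=-\frac1N\log P(Y)+o_P(1).$$
With probability at least $1-1/N$, we have $\nu(Z)\ge2^{-NR}/N$. Also $P(Y)\ge\nu(Z)\prod_iQ_{Z_iY_i}$. By the law of large numbers, there is thus a sequence $\varepsilon_N\to0$ such that, with probability tending to one,
$$\Big\|\frac1N\sum_ip_i-p\Big\|_1\le\varepsilon_N,\qquad\frac1N\sum_iH(p_i)\le R+H(\pi,Q)+\varepsilon_N.\tag{6}$$

Let $\rho_i=\sum_y\sqrt{p_i(y)p'_i(y)}$. We claim that for some $\gamma>0$ and all large $N$, (6) implies
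$$\sum_i(1-\rho_i)\ge\gamma N.$$
If not, a subsequence of the empirical distributions of the pairs $(p_i,p'_i)$ converges weakly to a law concentrated on equal pairs. Its marginal is supported on $K$ and has mean $p$. Its mean entropy is at most $R+H(\pi,Q)<\underline H(p)$, which is impossible.

Since $\rho e^{1-\rho}\le1$, successive conditioning gives
$$\mathbb E_P\prod_i\left(\sqrt{\frac{p'_i(Y_i)}{p_i(Y_i)}}\;e^{1-\rho_i}\right)\le1.$$
By Markov's inequality, this product is at most $N$ with probability at least $1-1/N$. So the event
$$P'(Y)\le N^2e^{-2\gamma N}P(Y)$$
has $P$-probability tending to one. Its $P'$-probability is at most $N^2e^{-2\gamma N}$, which tends to zero.

### C.2 Rates above $R^*$

Write $p=\sum_s\alpha_sp^{(s)}$ as a finite mixture of points of $K$, with $\alpha_s>0$ and $\sum_s\alpha_sH(p^{(s)})=\underline H(p)$. Divide the positions into blocks of lengths $N_s=\alpha_sN+O(1)$.

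On block $s$, apply soft covering for $Q$ with input distribution $p^{(s)}Q^{-1}$, and use independent words on different blocks. The noisy law is then within $o(1)$ of $\bigotimes_s(p^{(s)})^{\otimes N_s}$. Since $H(\cdot,Q)$ is linear, the rate of the support can be bounded by any number larger than
$$\sum_s\alpha_sI(p^{(s)}Q^{-1},Q)=\underline H(p)-H(\pi,Q)\le R^*.$$
The same construction for $Q'$ approximates the same product law, at any rate above $\underline H(p)-H(\pi',Q')\le R^*$. So for large $N$, both supports can be given size at most $2^{NR}$.

In both constructions, the noisy label frequencies converge in probability to $p$. By the law of large numbers and invertibility, the clean frequencies converge in probability to $\pi$ and $\pi'$. Discarding words of vanishing total mass makes this convergence uniform.

The remaining words form a problem of rate $R$. It carries two priors whose noisy laws are at total variation distance $o(1)$, so every test has risk at least $1-o(1)$. $\square$
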